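\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage[top=2.9cm, bottom=2.9cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\b}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Limits of Stable Rank Control in Random Deep Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Georgiev, Franken, Mukherjee and Arvanitidis \cite{GFMA} introduced a random deep neural network (DNN) whose layers have prescribed spectral norms $s_l$ and stable ranks $r_l$. In their mean-field analysis, a layer with $N_{l-1}$ inputs multiplies the length of a fixed curve by about $s_l\sqrt{r_l/N_{l-1}}$, so low stable ranks smooth the net exponentially in depth. We determine how much of this holds for all curves at once. At fixed depth, with input dimension $d$ and hidden widths at least of order $d$, the Lipschitz constant of their net on a ball is, up to constant factors,
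\[
\textstyle\prod_l s_l\sqrt{(r_l+d)/N_{l-1}}.
\]
Thus every stable rank below $d$ acts as if it were $d$. When the widths are comparable to $d$, the random net attains the product of its spectral norms up to a constant, even at stable rank $2$. The results cover ReLU, tanh and the other usual activations. The lower bound holds near any prescribed input and comes from a layerwise selection among exponentially many short segments.
\end{abstract}

\maketitle

\section{Introduction}

\textbf{Typical and Worst-Case Geometry under Stable Rank Constraints}

The stable rank of a matrix is its squared Frobenius norm divided by its squared spectral norm. It enters generalization bounds \cite{NBS} and has been used as a regularizer \cite{Sanyal}. To study its effect on expressivity, \cite{GFMA} samples each layer with Haar singular vectors and with a random spectrum of given spectral norm and stable rank. Following \cite{Poole, Raghu}, that work propagates a curve through the net, and finds that each layer multiplies squared lengths by a factor proportional to its stable rank. The smoothing effect of low stable ranks therefore compounds with depth.

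In this analysis the curve is chosen before the weights are drawn. Robustness and most other uses of smoothness need an estimate for all curves simultaneously, that is, a Lipschitz bound. The product of the spectral norms always gives one, but it ignores the stable ranks.

\textbf{Question 1:} \textit{Can the length estimates of \cite{GFMA} be made uniform over curves? If not, what is the best uniform estimate?}

The same work proposes its sampling scheme as an initialization and computes the limiting Neural Tangent Kernel (NTK) at fixed inputs.

\textbf{Question 2:} \textit{Does this kernel describe the initialized net at all inputs?}

\textbf{In this work} we answer Question 1 up to constant factors, at every fixed depth $L$. Let $d$ be the input dimension.
\begin{itemize}
\item We prove that the mean-field estimate is exceeded by a factor of order $\prod_l\sqrt{1+d/r_l}$ on some segment near any prescribed input (Theorem \ref{thm:lower}). This is our main result. The factor does not go away as the widths tend to infinity.
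\item We prove a matching upper bound, without logarithmic factors (Theorem \ref{thm:upper}). Hence the mean-field estimate is uniform up to constants if and only if all stable ranks are at least of order $d$.
\item For widths comparable to $d$, the product of the spectral norms is attained up to a constant (Corollary \ref{cor:product}). In contrast, lowering the actual rank of the first layer removes the compounding, up to logarithms (Proposition \ref{prop:truncate}).
\end{itemize}
Regarding Question 2:
\begin{itemize}
\item For widths comparable to $d$ and hidden stable ranks $r$, the NTK has diagonal entries of order at least $(d/r)^{L-2}$ (Corollary \ref{cor:ntk}).
\end{itemize}

\textbf{Related work and some open questions}

The closest results concern ReLU nets with i.i.d.\ Gaussian weights and scalar output. Upper bounds on their Lipschitz constants appear in \cite{BGW}, and \cite{Geuchen} determines the order $\sqrt d$ at fixed depth up to a logarithm of the width. Dirksen et al.\ \cite{Dirksen} obtain the sharp order $\sqrt{d\log(eL)}$ for wide nets without biases, and nearly sharp bounds with biases. Derivative bounds for random tanh nets are given in \cite{Dick}, and the expected length of a fixed curve is studied in \cite{HJR}. In the Gaussian ReLU model the Lipschitz constant has, up to logarithms, the same order as the gradient at a fixed input. Here the worst case instead gains a power of $d/r$ at every layer. Lipschitz explosion has also been shown for specially chosen weights in nets with normalization layers \cite{Soleymani}. Our weights are random, and there are no such layers.

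Two of our ingredients have counterparts in \cite{Dirksen}, which applies Sudakov minoration to finite differences and controls activation patterns for a chaining bound. The new difficulty is that one segment must be exceptional in all layers at once, while an exceptional event in one layer tends to destroy the diversity of inputs needed in the next.

Our constants depend on the depth, and those in the lower bound are not explicit. We leave open what happens when $L$ grows with $d$, whether the exceptional segments can be found efficiently, and whether they survive training.

\section{Background}

We consider nets with widths $N_0=d,N_1,\dots,N_L$, given by
\[
\alpha^0(x)=x,\qquad \tilde\alpha^l(x)=\b W^l\alpha^{l-1}(x)+b^l,\qquad \alpha^l(x)=\varphi(\tilde\alpha^l(x)),\qquad f=\tilde\alpha^L .
\]
Throughout, the \textbf{activation} $\varphi$ is not affine and is a primitive of a function $\varphi'$ of bounded variation. Thus we may write
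\begin{equation}\label{eq:BV}
\varphi'(z)=c_0+\mathsf m((-\infty,z])
\end{equation}
for a finite signed measure $\mathsf m$. Examples are ReLU, leaky ReLU, tanh, hard tanh, the sigmoid, softplus and GELU.

The \textbf{weights} are $\b W^l=\b U^l\b\Sigma^l(\b V^l)^\T$, where $\b U^l$ and $\b V^l$ are Haar orthogonal matrices and $\b\Sigma^l$ is rectangular diagonal with entries $\sigma_1\ge\sigma_2\ge\dots\ge0$. The biases have i.i.d.\ $\mathcal N(0,\sigma_b^2)$ entries. All these objects are independent. Unless we refer to the sampler of Section \ref{sec:sampler}, the $\b\Sigma^l$ are deterministic. We write $s_l=\|\b W^l\|_2$ and $r_l=\|\b W^l\|_F^2/s_l^2$. We absorb the normalizing factors of \cite{GFMA} into the weights and work at the scale where its mean-field recursion is nondegenerate:
\begin{equation}\label{eq:scale}
s_l^2r_l=\sigma_w^2N_l,\qquad \sigma_w>0\text{ fixed}.
\end{equation}

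For $x\in\RR^N$, let $|x|$ be the Euclidean norm and $\|x\|=|x|/\sqrt N$ the \textbf{norm per neuron}. Balls $B(x_0,\rho)$ and Lipschitz constants $\Lip(f;B)$ refer to $\|\cdot\|$. The Euclidean Lipschitz constant is $\Lip_2(f;B)=\sqrt{N_L/d}\,\Lip(f;B)$.

By \eqref{eq:scale}, $\Exp\|\b W^lx\|^2=\sigma_w^2\|x\|^2$. Hence any two fixed inputs satisfy
\begin{equation}\label{eq:typical}
\Exp\|f(x)-f(x')\|\le\sigma_w^L\|\varphi'\|_\infty^{L-1}\|x-x'\|,
\end{equation}
and the same factor bounds the expected stretching of a fixed curve. In Euclidean terms this factor is $\|\varphi'\|_\infty^{L-1}\prod_l s_l\sqrt{r_l/N_{l-1}}$, which is the dependence on stable ranks found in \cite[Section 5]{GFMA}.

\section{Random DNNs with given stable rank have a bulk}\label{sec:sampler}

Let $m=\min(N_l,N_{l-1})$ and let $g\in\RR^{m-1}$ be standard Gaussian. The \emph{sampler} of \cite[Algorithm 1]{GFMA}, with targets $s$ and $r$, returns the singular values
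\[
s,\qquad s\sqrt{r-1}\,\frac{|g_i|}{|g|}\quad(1\le i\le m-1),
\]
conditioned on none of them exceeding $s$. For $r\ll m$ this is one spike together with many small singular values. We say that $\b\Sigma$ has a \textbf{$\beta$-bulk} if
\[
\sum_{i>\beta d}\sigma_i^2\ge\beta\sum_i\sigma_i^2 .
\]
Both dimensions of such a matrix exceed $\beta d$.

\begin{prop}[Supplementary, Section \ref{sec:tools}]\label{prop:bulk}
There is an absolute constant $\beta_0>0$ such that, for $A\ge1$, $m\ge d/A$ and $2\le r<m$, the output of the sampler has a $(\beta_0/A)$-bulk with probability at least $1-2e^{1-m}$.
\end{prop}

This is the only property of the sampler that we use.

\section{The Lipschitz constant of the random stable rank DNN model}

Put
\[
\Lambda=\prod_{l=1}^L\sqrt{1+\frac d{r_l}} .
\]

\begin{thm}[Lower bound, Supplementary, Section \ref{sec:lower}]\label{thm:lower}
Fix $L,\varphi,\sigma_w$, a bias level $\sigma_b\ge0$, numbers $\beta,q,\rho\in(0,1)$ and $R\ge1$. There is a constant $C$ with the following property. Let $d\ge C$ and $\|x_0\|\le R$, and suppose that each of $\b\Sigma^1,\dots,\b\Sigma^{L-1}$ has a $\beta$-bulk. Then with probability at least $1-q$ there are $x,x'\in B(x_0,\rho)$ with
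\[
\|x-x'\|\le \frac C\Lambda\qquad\text{and}\qquad\|f(x)-f(x')\|\ge\frac1C .
\]
In particular, $\Lip(f;B(x_0,\rho))\ge\Lambda/C^2$.
\end{thm}

The constant does not depend on the widths or the stable ranks. The slope $\Lambda$ persists long enough to move the output by a constant. For example, with scalar output and bounded stable ranks, two inputs at distance $O(d^{-L/2})$ have outputs a constant apart.

\begin{thm}[Upper bound, Supplementary, Section \ref{sec:upper}]\label{thm:upper}
Fix $L,\varphi,\sigma_w$ and $\sigma_b>0$. There is a constant $C$ such that for all widths and spectra, all $R\ge1$ and all $D\ge d\log(3R)$, with probability at least $1-Ce^{-D}$,
\[
\Lip(f;B(0,R))\le C\prod_{l=1}^L\sqrt{1+\frac D{r_l}} .
\]
\end{thm}

Suppose that the hidden layers come from the sampler, with $r_l\ge2$ and widths at least of order $d$, and that $\sigma_b>0$. For large $d$, on a ball of fixed radius with bounded center, the two theorems give
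\begin{equation}\label{eq:law}
\Lip_2(f;B)\asymp\prod_{l=1}^Ls_l\sqrt{\frac{r_l+d}{N_{l-1}}}
\end{equation}
with any prescribed probability less than one. So the best uniform version of \eqref{eq:typical} replaces each $r_l$ by $r_l+d$.

We outline the proof of Theorem \ref{thm:lower}. We follow exponentially many short segments through the net. Among $e^{\kappa}$ well-separated tangent directions, where $\kappa$ is slightly smaller than $d$, one has correlation of order $\sqrt{\kappa/N}$ with the top right singular vector of the next layer. The spike then stretches that segment by $\sqrt{\kappa/r}$.

This step cannot simply be repeated. If the top singular coordinate of the signal becomes large, it dominates the pre-activations, and the surviving segments have nearly the same tangent in the following layer. We therefore need this coordinate to have a \emph{large slope and a small value}. The next statement provides both.

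\begin{prop}[Selection, Supplementary, Section \ref{sec:tools}]\label{prop:select}
Let $K\ge2$, and let $e_1,\dots,e_K,y_1,\dots,y_K$ be vectors of Euclidean norm at most $C$. Suppose that $|e_i-e_k|\ge1/C$ for $i\ne k$ and that $|\ip{e_i}{y_k}|\le\eta$ for all $i,k$. For a standard Gaussian vector $g$ and $\lambda>0$, the variable
\[
X=\max_{i}\big(\ip g{e_i}-\lambda|\ip g{y_i}|\big)
\]
has variance at most $(1+\lambda)^2C^2$, and
\[
\Exp X\ge\big(c_*/C-\sqrt{8\lambda\eta}\big)\sqrt{\log K}-\lambda C,
\]
where $c_*>0$ is an absolute constant.
\end{prop}

On a selected segment the top coordinate crosses zero, and we keep only a short piece around the crossing. The bulk keeps the pieces separated. The nonlinearity then turns separated positions into separated tangents, so that the selection can be repeated.

\section{Effects on geometry and expressivity}

\textbf{The product of spectral norms is attained.} Every net satisfies $\Lip_2(f)\le\|\varphi'\|_\infty^{L-1}\prod_ls_l$. At widths comparable to $d$, the stable rank constraint improves this by at most a constant.

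\begin{cor}\label{cor:product}
Let $d/A\le N_l\le Ad$ for $l<L$, and draw $\b\Sigma^1,\dots,\b\Sigma^{L-1}$ from the sampler with any stable ranks $r_l\ge2$. If $d\ge C$ and $\|x_0\|\le R$, then with probability at least $1-q$,
\[
\Lip_2(f;B(x_0,\rho))\ge\frac1C\prod_{l=1}^Ls_l .
\]
Here $C$ depends only on $L,\varphi,\sigma_w,\sigma_b,A,q,\rho,R$. For ReLU nets without biases this holds for arbitrary $s_l>0$, without \eqref{eq:scale}.
\end{cor}

\begin{proof}
Condition on the spectra and apply Proposition \ref{prop:bulk} and Theorem \ref{thm:lower}. They give the lower bound in \eqref{eq:law}, where $(r_l+d)/N_{l-1}\ge1/A$. For ReLU without biases, both sides are positively homogeneous in each weight matrix.
\end{proof}

The MNIST experiment in \cite[Section 7]{GFMA} has this shape: $d=784$, the hidden width is $750$, and the preferred stable rank is about $10$. Our constants do not allow a numerical conclusion at that size.

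\textbf{Rank versus stable rank.} The bulk hypothesis in Theorem \ref{thm:lower} cannot be dropped. Changing the first layer alone, with all $s_l$ and $r_l$ kept the same, replaces $(d/r)^{L/2}$ by $(d/r)^{1/2}$ up to logarithms.

\begin{prop}\label{prop:truncate}
Let $\sigma_b>0$, and let all stable ranks equal an integer $r\le d$. Suppose that $\b\Sigma^1$ has exactly $r$ nonzero entries, all equal. Then with probability at least $1-C(r/3d)^r$,
\[
\Lip(f;B(0,1))\le C\sqrt{d/r}\,\log^{L/2}(3d/r),
\]
where $C$ depends only on $L,\varphi,\sigma_w,\sigma_b$.
\end{prop}

\begin{proof}
Let $\b Q$ consist of the first $r$ columns of $\b V^1$. Its law is unchanged by right multiplication by an independent Haar matrix in $O(r)$. So, in law, $f(x)=\tilde f(\b Q^\T x)$, where $\tilde f$ is a net of our model with input dimension $r$ and the same stable ranks. The map $\b Q^\T$ has norm $\sqrt{d/r}$ for the norms per neuron. Apply Theorem \ref{thm:upper} to $\tilde f$ with $R=\sqrt{d/r}$ and $D=r\log(3d/r)$.
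\end{proof}

\section{Training analysis: the NTK at initialization}

For scalar output, the diagonal of the NTK is $\Theta(x,x)=|\nabla_\theta f(x)|^2$. As in \cite{GFMA}, the biases are among the parameters $\theta$. The following bound uses only their contribution, so it does not depend on how the weights are parametrized.

\begin{cor}\label{cor:ntk}
In the setting of Corollary \ref{cor:product}, let $L\ge3$, $N_L=1$ and $\varphi\in C^1$. With probability at least $1-q$,
\[
\sup_{x\in B(x_0,\rho)}\Theta(x,x)\ge\frac1C\prod_{l=2}^{L-1}\frac d{r_l}.
\]
\end{cor}

\begin{proof}
By Corollary \ref{cor:product}, some point of the ball has $|\nabla_xf|\ge c\prod_ls_l$. Since $\nabla_xf=(\b W^1)^\T\nabla_{b^1}f$, at this point $\Theta(x,x)\ge c^2\prod_{l\ge2}s_l^2$. By \eqref{eq:scale}, $s_L=\sigma_w$ and $s_l^2\ge\sigma_w^2d/(Ar_l)$ for $l<L$.
\end{proof}

The limiting kernel in \cite[Proposition 6.1]{GFMA} sees $s_l$ and $r_l$ only through $s_l^2r_l$, and under \eqref{eq:scale} it stays bounded on the ball. At widths comparable to $d$, it therefore cannot approximate the NTK uniformly when $r_l=o(d)$.

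\section{Conclusions}

In the random model of \cite{GFMA}, the stable ranks $r_l$ govern the stretching of a fixed curve, while the sums $r_l+d$ govern the worst case. The gap comes from the small singular values. They keep enough information about the input for it to align with the spike of every layer. At fixed signal variance, lowering the stable ranks below $d$ therefore makes the net less smooth in the worst case.

\section{Sampling properties and Gaussian tools}\label{sec:tools}

For a bounded set $T$ in Euclidean space, write $\rad(T)=\sup_{p\in T}|p|$ and $w(T)=\Exp\sup_{p\in T}\ip gp$, with $g$ standard Gaussian. Let $\mathcal N(T,\eps)$ be the least number of Euclidean balls of radius $\eps$ that cover $T$. We use the following classical facts \cite{LT, Vershynin}, in which the constants are absolute.

\begin{itemize}
\item \emph{Gaussian concentration.} If $H$ is $\ell$-Lipschitz, then $\Exp e^{t(H(g)-\Exp H(g))}\le e^{t^2\ell^2/2}$ for all real $t$. In particular, $H(g)$ has variance at most $\ell^2$, and
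\begin{equation}\label{eq:union}
w(T_1\cup\dots\cup T_n)\le\max_iw(T_i)+\sqrt{2\log n}\,\max_i\rad(T_i).
\end{equation}
\item \emph{Concentration on the sphere.} If $\xi$ is uniform on the unit sphere of $\RR^N$, then for every matrix $\b A$ with $N$ columns,
\begin{equation}\label{eq:sphere}
\Prob\Big[\big|\sqrt N|\b A\xi|-\|\b A\|_F\big|>t\|\b A\|_2\Big]\le Ce^{-ct^2}.
\end{equation}
\item \emph{Sudakov and Dudley.} For every $\eps>0$,
\[
c\,\eps\sqrt{\log\mathcal N(T,\eps)}\le w(T)\le C\int_0^{\rad(T)}\sqrt{\log\mathcal N(T,t)}\,dt .
\]
\item \emph{Chevet.} If $\b\Gamma$ has i.i.d.\ standard Gaussian entries, then
\[
\Exp\rad(\b A\b\Gamma T)\le C\big(\|\b A\|_F\rad(T)+\|\b A\|_2\,w(T)\big).
\]
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:bulk}]
Take $s=1$, $n=m-1$ and $\beta_0\le1/8$. It suffices to show that $\sum_{i>\beta_0m}\sigma_i^2\ge\beta_0r$ with the stated probability. If $r-1>n/4$, then $\sum_{i\le\beta_0m}\sigma_i^2\le m/8<r/2$, and the claim always holds.

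Let $r-1\le n/4$. The sampler accepts whenever all $|g_i|$ lie in $[1/2,1]$, which has probability at least $4^{-n}$. Since $r\le2(r-1)$, failure of the claim gives a set $J$ of at least $n/2$ coordinates with $\sum_{i\in J}g_i^2\le2\beta_0|g|^2$. The Chernoff bounds for $\chi^2$ variables give $\Prob[|g|^2>10n]\le e^{-3n}$ and, for small $\beta_0$ and each such $J$,
\[
\Prob\Big[\sum_{i\in J}g_i^2\le20\beta_0n\Big]\le(40e\beta_0)^{n/4}.
\]
So the probability of failure, given acceptance, is at most $4^n\big(e^{-3n}+2^n(40e\beta_0)^{n/4}\big)$. This is at most $2e^{-n}$ for a small absolute $\beta_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:select}]
The variance bound holds because $X$ is $(1+\lambda)C$-Lipschitz in $g$. Let $g'$ be an independent copy of $g$, and put $X'=\max_i(\ip g{e_i}-\lambda|\ip{g'}{y_i}|)$. Evaluating at an index that maximizes $\ip g{e_i}$ and using Sudakov's inequality gives
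\[
\Exp X'\ge(c_*/C)\sqrt{\log K}-\lambda C .
\]

We compare $X$ with $X'$ by soft-max interpolation, as in \cite{Chatterjee}. For $t,\iota>0$, let $\psi(v)=\sqrt{v^2+\iota}$ and
\[
H(u,v)=\frac1t\log\sum_{i=1}^K e^{t(u_i-\lambda\psi(v_i))}.
\]
Let $p_i$ be the summands normalized to sum to one. Then $\partial_{u_i}\partial_{v_k}H=-t\lambda\psi'(v_k)(p_i\delta_{ik}-p_ip_k)$, so $\sum_{i,k}|\partial_{u_i}\partial_{v_k}H|\le2t\lambda$.

The Gaussian vectors $(\ip g{e_i},\ip g{y_i})_i$ and $(\ip g{e_i},\ip{g'}{y_i})_i$ have covariances that differ only in the mixed entries, and there by at most $\eta$. By the Gaussian interpolation formula, the expectations of $H$ at these two vectors differ by at most $2t\lambda\eta$. The soft maximum lies between the maximum and the maximum plus $t^{-1}\log K$. Letting $\iota\to0$, we obtain $\Exp X\ge\Exp X'-2t\lambda\eta-t^{-1}\log K$. Optimizing over $t$ finishes the proof.
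\end{proof}

\textbf{Coordinates for the main proofs.} Replacing $\varphi$ by $\sigma_w\varphi$ and $x$ by $\sigma_wx$, we may assume $\sigma_w=1$. Put
\[
\b A_l=\frac{\b\Sigma^l}{\sqrt{N_l}},\qquad \b G_l=\sqrt{N_{l-1}}\,\b A_l(\b V^l)^\T,\qquad \Phi_l(y)=\frac{\varphi(\sqrt{N_l}\,\b U^ly+b^l)}{\sqrt{N_l}} .
\]
Then $\|\b A_l\|_F=1$ and $\|\b A_l\|_2=r_l^{-1/2}$. The random maps $\b G_1,\Phi_1,\dots,\b G_L$ are independent. Their composition $F_L=\b G_L\circ\Phi_{L-1}\circ\dots\circ\Phi_1\circ\b G_1$ satisfies
\[
\|f(x)-f(x')\|=|F_L(x/\sqrt d)-F_L(x'/\sqrt d)| .
\]
From now on inputs are divided by $\sqrt d$, and the ball $B$ of each theorem is a Euclidean ball. We write $\odot$ for the coordinatewise product.

\section{Proof of the lower bound}\label{sec:lower}

\subsection{Setup}
Suppose that Theorem \ref{thm:lower} fails. Then for every integer $\nu\ge1$ there is a model with $d\ge\nu$ for which its conclusion fails with $C=\nu$. All limits in this section are taken along this sequence.

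Pass to a subsequence on which each $r_l/d$ converges in $[0,\infty]$. Call layer $l$ \emph{spiked} if the limit is zero, and \emph{flat} otherwise. Choose integers $K$ such that $\kappa=\log K$ satisfies
\begin{equation}\label{eq:kappa}
\log d=o(\kappa),\qquad\kappa=o(d),\qquad(d/\kappa)^L=o(\nu),\qquad r_l=o(\kappa)\ \text{ for spiked }l .
\end{equation}
For instance, let $\kappa/d$ be asymptotic to the largest of $\nu^{-1/(2L)}$ and the numbers $\sqrt{r_l/d}$ for spiked $l$. Put $M_l=\sqrt{\kappa/r_l}$ for spiked layers and $M_l=1$ for flat layers, and define
\[
n_l=(4K)^{L-l},\qquad\tau_0=d^{-L},\qquad\tau_l=M_l\tau_{l-1}.
\]
Every $\tau_l$ tends to zero, and $1/\tau_l=e^{o(\kappa)}$.

Let $F$ be a map from $B$ to a Euclidean space, and let $C\ge1$, $\eps,\delta\in(0,1)$ and $\eta\ge0$. A \textbf{bundle at level $l$} for $F$ consists of vectors $e_i$ and points
\[
x_{ij}\in B\qquad(1\le i\le n_l,\ \ j\in\mathbb Z,\ \ |j|\le\delta/\tau_l),\qquad |x_{i,j+1}-x_{ij}|=\tau_0,
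\]
such that the following hold with $y_i=F(x_{i0})$:
\begin{itemize}
\item[(B1)] $|y_i|\le C$ and $1/C\le|e_i|\le C$.
\item[(B2)] For $i\ne k$, the matrix with columns $y_i,y_k$ has both singular values at least $1/C$.
\item[(B3)] $|\ip{e_i}{y_k}|\le\eta$ for all $i,k$.
\item[(B4)] $F(x_{i,j+1})-F(x_{ij})=\tau_l(e_i+\zeta_{ij})$ with $|\zeta_{ij}|\le\eps$, for all consecutive points.
\end{itemize}
The bundle is \emph{spread} if, in addition, $|e_i-e_k|\ge1/C$ for $i\ne k$. We call $(x_{ij})_j$ the $i$-th chain. A chain has $e^{o(\kappa)}$ points, and a bundle has at most $e^{L\kappa+o(\kappa)}$ points. We may always decrease $\delta$ by shortening the chains. By (B1) and (B4),
\begin{equation}\label{eq:drift}
|F(x_{ij})-y_i|\le2C\delta .
\end{equation}

A sequence of random maps $F$ is \textbf{good at level $l$} if the following holds. For every $q>0$ there is a constant $C$ such that, for every $\eps\in(0,1)$, there are a constant $\delta$ and a deterministic sequence $\eta\to0$ for which a bundle exists with probability at least $1-q-o(1)$. It is \textbf{very good} if the bundle can be taken spread. It is important that $C$ is chosen before $\eps$ and $\delta$.

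The identity map is very good at level $0$. To see this, take two mutually orthogonal subspaces of $x_0^\perp$, each of dimension $\lfloor(d-1)/2\rfloor$. Since $n_0=e^{o(d)}$, a random choice gives $n_0$ unit vectors in each subspace with pairwise inner products in $[-1/2,1/2]$. Call the two families $\xi_i$ and $e_i$, and put
\[
x_{ij}=x_0+\tfrac\rho2\xi_i+j\tau_0e_i,\qquad\delta\le\rho/2 .
\]
This is a spread bundle with $\eta=0$, $\zeta_{ij}=0$, and $C$ depending only on $R$ and $\rho$.

\subsection{The linear step}

\begin{lem}\label{lem:linear}
If $F$ is very good at level $l-1$ and independent of $\b G_l$, then $\b G_l\circ F$ is good at level $l$.
\end{lem}

\begin{proof}
Condition on $F$ and fix a spread bundle. All estimates below are uniform over bundles with the given parameters. Write $N=N_{l-1}$, and drop the index $l$ from $\b G,\b V,r,M$. Note that $N\ge\beta d$.

Suppose that $\|\b A\|_F\le1$ and $\|\b A\|_2^2=O(1/d)$. Apply \eqref{eq:sphere} with $t=(d\kappa)^{1/4}$, a union bound and polarization. For any $e^{O(\kappa)}$ fixed vectors, we find that with probability $1-o(1)$ all pairs $p,p'$ among them satisfy
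\begin{equation}\label{eq:JL}
N\ip{\b A\b V^\T p}{\b A\b V^\T p'}=\|\b A\|_F^2\ip p{p'}+o(1)|p||p'| .
\end{equation}
If the layer is flat, use \eqref{eq:JL} with $\b A=\b A_l$ for the vectors $y_i,e_i,\zeta_{ij}$. Any $n_l$ of the chains, with the vectors $\b Ge_i$, form a bundle with parameters $2C,2\eps,\delta,\eta+o(1)$. This proves the lemma for flat layers.

Now let the layer be spiked, so that $M\to\infty$. Put $c_1=c_*/(2C)$. We may assume that $4\sqrt L\,\eps\le c_1/4$ and $\delta\le1/(8C^2)$.

\emph{Step 1: selecting chains.} Write the first column of $\b V$ as $g/|g|$, with $g$ standard Gaussian, and put $\omega=\sqrt N/|g|$. The first coordinate of $\b Gp$ is $\omega\ip gp/\sqrt r$. With probability $1-o(1)$ we have $\omega\in[1/2,2]$ and, by a union bound,
\begin{equation}\label{eq:crude}
|\ip gp|\le2\sqrt{L\kappa}\,|p|\qquad\text{for all }p\in\{e_i,\zeta_{ij}\}.
\end{equation}
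Split the chains into $4n_l$ groups of size $K$. Apply Proposition \ref{prop:select} with the constant $\lambda=8/\delta$. Since $\eta\to0$ and $\kappa\to\infty$, Chebyshev's inequality shows that any given group contains, with probability $1-o(1)$, an index $i$ with
\begin{equation}\label{eq:selected}
\ip g{e_i}-\lambda|\ip g{y_i}|\ge c_1\sqrt\kappa .
\end{equation}
By Markov's inequality, with probability $1-o(1)$ at least half of the groups do. Select $2n_l$ indices that satisfy \eqref{eq:selected}, as a function of $g$.

\emph{Step 2: finding the zero crossing.} For a selected $i$, put
\[
a_i=\omega\ip g{e_i}/\sqrt\kappa\in[c_1/2,\,4C\sqrt L],
\]
and let $h_{ij}$ be the first coordinate of $\b GF(x_{ij})$. By (B4), \eqref{eq:crude} and \eqref{eq:selected},
\begin{equation}\label{eq:slope}
|h_{i,j+1}-h_{ij}-a_i\tau_l|\le4\sqrt L\,\eps\tau_l\le\tfrac12a_i\tau_l,\qquad |h_{i0}|\le\tfrac18a_iM\delta .
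\end{equation}
So $h_{ij}$ is increasing in $j$, and it reaches or crosses zero within $\lceil\delta/(4\tau_{l-1})\rceil$ steps of $j=0$. For large $\nu$, there is therefore an index $j_i$ with
\[
|j_i|\le\delta/(2\tau_{l-1}),\qquad|h_{ij_i}|\le a_i\tau_l .
\]
Define the new chains by $x'_{ij}=x_{i,j_i+j}$ for $|j|\le\delta/\tau_l$. These points exist once $M\ge2$. Put $e'_i=(a_i,0,\dots,0)$ and $y_i'=\b GF(x'_{i0})$. Then
\[
|\ip{e_i'}{y_k'}|\le16C^2L\,\tau_l\to0,
\]
which is (B3).

\emph{Step 3: the other coordinates.} Let $\b G'$ be $\b G$ with its first row set to zero. Given $g$, the other columns of $\b V$ form a uniform orthonormal basis of $g^\perp$, and the new chains are fixed. For a vector $p$ determined by $g$, we have $\Exp[|\b G'p|^2\mid g]\le2|p|^2$. Moreover, \eqref{eq:sphere} in dimension $N-1$ gives
\[
\Prob\big[|\b G'p|>\sqrt2\,(1+t/\sqrt r)|p|\ \big|\ g\big]=O(e^{-ct^2}).
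\]
The increments of $F$ along a chain have length at most $2C\tau_{l-1}$. Take $t=\eps\sqrt\kappa/(6C)$ and a union bound over the $e^{o(\kappa)}$ increments of one new chain. With probability $1-o(1)$, their images under $\b G'$ all have length at most
\[
2\sqrt2\,C\Big(1+\frac{\eps M}{6C}\Big)\tau_{l-1}\le\eps\tau_l,
\]
where the last inequality holds for large $\nu$. Also, $|F(x'_{i0})|\le3C$ by \eqref{eq:drift}. So $|\b G'F(x'_{i0})|\le6C/\sqrt q$ with probability at least $1-q/2$.

By Markov's inequality, with probability at least $1-q-o(1)$, at least $n_l$ of the $2n_l$ chains have both properties. Keep $n_l$ of them. They satisfy (B1) with a constant that depends only on $C,L,q$. By \eqref{eq:slope}, they satisfy (B4) with error $(4\sqrt L+1)\eps$.

\emph{Step 4: the bulk keeps the chains apart.} If $l=L$, only one chain remains and (B2) is vacuous. Otherwise, let $\b A$ be $\b A_l$ with its first $\lfloor\beta d\rfloor$ diagonal entries set to zero. Then
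\[
\beta\le\|\b A\|_F^2\le1,\qquad\|\b A\|_2^2\le\frac1{\beta d},\qquad|\b Gp|\ge\sqrt N|\b A\b V^\T p|\quad\text{for every }p .
\]
For $i\ne k$ and any $j,j'$, the matrix with columns $F(x_{ij}),F(x_{kj'})$ has singular values at least $1/C-2\sqrt2\,C\delta\ge1/(2C)$, by (B2) and \eqref{eq:drift}. Apply \eqref{eq:JL}, without conditioning on $g$, to all the vectors $F(x_{ij})$ of the original bundle. With probability $1-o(1)$, the images of all these two-column matrices under $\b G$ have singular values at least $\sqrt\beta/(4C)$. This gives (B2), whichever points were selected.

The new constant depends only on $C,L,q,\beta$. The new error in (B4) tends to zero with $\eps$. Including the event that $F$ has no bundle, the failure probability is at most $2q+o(1)$. Hence $\b G\circ F$ is good.
\end{proof}

\subsection{The activation step}

\begin{lem}\label{lem:activation}
Let $1\le l<L$. If $F$ is good at level $l$ and independent of $\Phi_l$, then $\Phi_l\circ F$ is very good at level $l$.
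\end{lem}

\begin{proof}
Condition on $F$ and fix a bundle. Write $N=N_l>\beta d$ and $b^l=\sigma_b\tilde b$, with $\tilde b$ standard Gaussian, and drop the index $l$ from $\b U,b,\Phi$. We keep the same chains and put
\[
z_i=\sqrt N\b Uy_i+b,\qquad u_i=\sqrt N\b Ue_i,\qquad y_i'=\frac{\varphi(z_i)}{\sqrt N},\qquad e_i'=\frac{\varphi'(z_i)\odot u_i}{\sqrt N}.
\]

\emph{Step 1: the empirical laws are nearly Gaussian.} For $i\ne k$, let $\hat\mu_{ik}$ be the empirical law on $\RR^4$ of the $N$ rows of $(z_i,z_k,u_i,u_k)$. Choose an $N\times4$ matrix $\b Q$ with orthonormal columns whose span contains $y_i,y_k,e_i,e_k$. Then $\hat\mu_{ik}$ is the image of the empirical row law of $(\sqrt N\b U\b Q,\tilde b)$ under a linear map of norm at most $2C+2\sigma_b$. Let $\mu_{ik}$ be the image of $\mathcal N(0,\b I_5)$ under the same map. Its covariance is the Gram matrix of $(y_i,y_k,e_i,e_k)$, with $\sigma_b^2$ added to each entry of the upper left $2\times2$ block.

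We may realize $\sqrt N\b U\b Q$ as $\b\Gamma(\b\Gamma^\T\b\Gamma/N)^{-1/2}$, where $\b\Gamma$ is an $N\times4$ standard Gaussian matrix. The quadratic Wasserstein distance $\mathcal W_2$ from the row law of $(\sqrt N\b U\b Q,\tilde b)$ to $\mathcal N(0,\b I_5)$ is then at most
\[
\big\|(\b\Gamma^\T\b\Gamma/N)^{1/2}-\b I_4\big\|_F+\mathcal W_2\big(\text{row law of }(\b\Gamma,\tilde b),\ \mathcal N(0,\b I_5)\big).
\]
Both terms tend to zero in probability by the law of large numbers. Both are $N^{-1/2}$-Lipschitz in the Gaussian entries. So each exceeds a fixed $t>0$ with probability at most $e^{-Nt^2/8}$ for large $N$. There are only $e^{o(N)}$ pairs $(i,k)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:W2}
\max_{i\ne k}\mathcal W_2(\hat\mu_{ik},\mu_{ik})=o(1).
\end{equation}
The rest of the proof is deterministic on this event.

Let $\mathcal K$ be the set of laws of centered Gaussian vectors $(Z,Z',E,E')$ with the following properties: $(Z,Z')$ is independent of $(E,E')$; the covariance of $(Z,Z')$ has eigenvalues in $[C^{-2},2C^2+2\sigma_b^2]$; and $E,E'$ have variances in $[C^{-2},C^2]$. This set is $\mathcal W_2$-compact. By (B1)--(B3) and \eqref{eq:W2}, every $\hat\mu_{ik}$ is within $o(1)$ of $\mathcal K$.

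Let $H$ be a scalar or matrix-valued function of at most quadratic growth, continuous almost everywhere for each law in $\mathcal K$. Then $\mu\mapsto\int H\,d\mu$ is $\mathcal W_2$-continuous at each point of $\mathcal K$. By compactness, uniformly in $i\neq k$,
\begin{equation}\label{eq:transfer}
\int H\,d\hat\mu_{ik}\ \text{ is within $o(1)$ of the compact set }\Big\{\int H\,d\mu:\mu\in\mathcal K\Big\}.
\end{equation}

\emph{Step 2: positions and tangents.} The function $\varphi'$ has at most countably many discontinuities. By \eqref{eq:transfer}, the Gram matrix of $(y_i',y_k',e_i',e_k')$ is therefore within $o(1)$ of the set of second moment matrices of
\[
\big(\varphi(Z),\ \varphi(Z'),\ \varphi'(Z)E,\ \varphi'(Z')E'\big)
\]
under laws in $\mathcal K$. These matrices have two diagonal $2\times2$ blocks and vanish elsewhere, because $(E,E')$ is centered and independent of $(Z,Z')$.

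Both blocks are positive definite. Indeed, given $(Z',E,E')$, the variable $Z$ is a nondegenerate Gaussian, and $E\ne0$ almost surely. As $\varphi$ is not affine, both $\varphi(Z)$ and $\varphi'(Z)E$ have positive conditional variance. So in a vanishing linear combination within either block, the first coefficient is zero. By symmetry, so is the second.

By compactness, the eigenvalues are bounded above and away from zero in terms of $C,\sigma_b,\varphi$ only. This gives (B1)--(B3) and the spread condition, with a constant independent of $\eps$ and $\delta$.

\emph{Step 3: increments.} Fix $i,j$, and put $z^j=\sqrt N\b UF(x_{ij})+b$, so that $z^0=z_i$. The increment of $\Phi\circ F$ is
\[
\tau_l\,\Delta\odot\b U(e_i+\zeta_{ij}),\qquad\text{where }\ \Delta=\int_0^1\varphi'\big((1-t)z^j+tz^{j+1}\big)\,dt .
\]
So the new error in (B4) is at most $\|\varphi'\|_\infty\eps+\sqrt{\mathcal E}$, where
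\[
\mathcal E=\frac1N\sum_{a=1}^N\big(\Delta_a-\varphi'(z_{i,a})\big)^2u_{i,a}^2 .
\]
By \eqref{eq:drift}, outside a set $J$ of at most $8C^2\delta N$ coordinates, both $z^j$ and $z^{j+1}$ are within $\sqrt\delta$ of $z_i$. For $a\notin J$, formula \eqref{eq:BV} gives $|\Delta_a-\varphi'(z_{i,a})|\le\psi(z_{i,a})$, where
\[
\psi(z)=\int\big(2-|z-t|/\sqrt\delta\big)_+\,d|\mathsf m|(t).
\]
This function is continuous and bounded by $2|\mathsf m|(\RR)$, and its integral is $4\sqrt\delta\,|\mathsf m|(\RR)$. For $a\in J$ we use $u^2\le\delta^{-1/2}+(u^2-\delta^{-1/2})_+$. By \eqref{eq:transfer}, uniformly in $i$ and $j$,
\[
\mathcal E\le\sup_{\mathcal K}\Exp\big[\psi(Z)^2E^2\big]+4\|\varphi'\|_\infty^2\Big(8C^2\sqrt\delta+\sup_{\mathcal K}\Exp(E^2-\delta^{-1/2})_+\Big)+o(1).
\]
The density of $Z$ is at most $C$, and $(E^2-\delta^{-1/2})_+\le\sqrt\delta E^4$. Hence $\mathcal E\le C'\sqrt\delta+o(1)$, where $C'$ depends only on $C$ and $\varphi$. Choosing $\eps$ small and then decreasing $\delta$ makes the new error as small as required.
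\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start from the identity and alternate Lemmas \ref{lem:linear} and \ref{lem:activation}. This shows that $F_L$ is good at level $L$. Use the definition with failure probability $q/2$ and with $\eps=1/(2C)$. Let $x,x'$ be the endpoints of the one remaining chain. By (B1) and (B4), for large $\nu$,
\[
|F_L(x)-F_L(x')|\ge2\Big\lfloor\frac\delta{\tau_L}\Big\rfloor\frac{\tau_L}{2C}\ge\frac\delta{2C},\qquad|x-x'|\le\frac{2\delta\tau_0}{\tau_L}\le\frac2{\prod_lM_l}.
\]
By \eqref{eq:kappa}, $\Lambda/\prod_lM_l=O((d/\kappa)^{L/2})=o(\nu)$. So for large $\nu$, with probability at least $1-q$, we have $|x-x'|\le\nu/\Lambda$ and $|F_L(x)-F_L(x')|\ge1/\nu$. This contradicts the choice of the sequence.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

We first transfer two Gaussian estimates to Haar matrices. The comparison through the polar decomposition is classical \cite{MP, Tropp}.

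\begin{lem}\label{lem:haar}
Let $\b V$ be Haar in $O(N)$, let $\b A$ have $N$ columns, and let $T\subset\RR^N$ be bounded. For $t>0$, with probability at least $1-2e^{-t^2}$,
\begin{align*}
\sqrt N\rad(\b A\b VT)&\le C\big(\|\b A\|_F\rad(T)+\|\b A\|_2\,w(T)+t\|\b A\|_2\rad(T)\big),\\
\sqrt N\,w(\b A\b VT)&\le C\big(\|\b A\|_F\,w(T)+t\|\b A\|_2\rad(T)\big),
\end{align*}
where $C$ is absolute.
\end{lem}

\begin{proof}
Let $H(\b X)$ be either $\rad(\b A\b XT)$ or $w(\b A\b XT)$. It is convex, positively homogeneous, and at most $\ell\|\b X\|_F$, where $\ell=\|\b A\|_2\rad(T)$. It is therefore $\ell$-Lipschitz.

Write an $N\times N$ standard Gaussian matrix as $\b\Gamma=\b V\b P$, with $\b P=(\b\Gamma^\T\b\Gamma)^{1/2}$. Then $\b V$ is Haar and independent of $\b P$, and $\Exp\b P=c_N\sqrt N\,\b I$ by invariance. H\"older's inequality, with $\Exp\tr\b P^2=N^2$ and $\Exp\tr\b P^4\le3N^3$, gives $c_N\ge1/\sqrt3$. By Jensen's inequality and Gaussian concentration, for $u>0$,
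\[
\Exp e^{uc_N\sqrt NH(\b V)}\le\Exp e^{uH(\b\Gamma)}\le e^{u\Exp H(\b\Gamma)+u^2\ell^2/2}.
\]
For the radius, Chevet's inequality bounds $\Exp H(\b\Gamma)$. For the width, $\Exp H(\b\Gamma)=\Exp|\b A^\T g|\,w(T)\le\|\b A\|_Fw(T)$. The Chernoff bound finishes the proof.
\end{proof}

For a Lipschitz map $F$ on $B$, consider the symmetric set of secants
\[
S(F)=\Big\{\frac{F(x)-F(x')}{|x-x'|}:\ x,x'\in B,\ x\ne x'\Big\}.
\]
Call $F$ \textbf{$(h,\lambda)$-controlled} if
\[
\log\mathcal N(F(B),2^{-k})\le hD(k+1)\quad(k=0,1,\dots),\qquad\rad(S(F))\le\lambda,\qquad w(S(F))\le\lambda\sqrt D .
\]
Since $D\ge d\log(3R)$, the identity is $(h,1)$-controlled for a constant $h$. In the next two lemmas, $F$ is deterministic and $(h,\lambda)$-controlled, and $C$ denotes constants that depend only on $h,\varphi,\sigma_b$. In particular, the covering bound does not deteriorate as $\lambda$ grows.

\begin{lem}\label{lem:up-linear}
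With probability at least $1-Ce^{-D}$, the map $\b G_l\circ F$ is $(C,\,C\lambda\sqrt{1+D/r_l})$-controlled.
\end{lem}

\begin{proof}
The two bounds on secants follow from Lemma \ref{lem:haar} with $\b A=\b A_l$, $T=S(F)$ and $t=\sqrt D$.

For each $k$, split $F(B)$ into at most $e^{hD(k+1)}$ cells, each contained in a ball of radius $2^{-k}$. Let $T$ be a cell, translated so that its ball is centered at zero. Dudley's inequality gives $w(T)\le C2^{-k}\sqrt{D(k+1)}$. Apply Lemma \ref{lem:haar} with $t^2=(h+1)D(k+1)$, and take a union bound over all cells and all $k$. With probability at least $1-Ce^{-D}$, all cells satisfy $w(\b G_lT)\le C2^{-k}\sqrt{D(k+1)}$. By Sudakov's inequality, each $\b G_lT$ is covered by $e^{CD(k+1)}$ balls of radius $2^{-k}$. This proves the covering bound.
\end{proof}

\begin{lem}\label{lem:up-activation}
With probability at least $1-Ce^{-D}$, the map $\Phi_l\circ F$ is $(C,C\lambda)$-controlled.
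\end{lem}

\begin{proof}
Drop the index $l$ and write $S=S(F)$. Since $\Phi$ is $\|\varphi'\|_\infty$-Lipschitz, only the width of the secants needs a bound. If $N<D$, it follows from $w(T)\le\sqrt N\rad(T)$. So assume $N\ge D$, and let $k_*$ be the largest integer $k\ge0$ with $4^{-k}N\ge D(k+1)$.

\emph{Step 1: reduction to threshold patterns.} Let $Y$ be the union of all segments with endpoints in $F(B)$. For $y\in\RR^N$ and $\theta\in\RR$, put
\[
z(y)=\sqrt N\b Uy+b,\qquad I(y,\theta)=\{a:z(y)_a\ge\theta\},\qquad\mathcal I=\{I(y,\theta):y\in Y,\ \theta\in\RR\}.
\]
A secant of $\Phi\circ F$ has the form $\Delta\odot\b Up$, where $p\in S$ and $\Delta$ is the average of $\varphi'(z(y))$ along a segment in $Y$. By \eqref{eq:BV}, it lies in $|c_0|+|\mathsf m|(\RR)$ times the closed convex hull of the symmetric set
\[
T=\{\b 1_I\odot\b Up:\ I\in\mathcal I,\ p\in S\}.
\]
It suffices to prove that $w(T)\le C\lambda\sqrt D$.

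\emph{Step 2: nets for the patterns.} The set $F(B)$ is connected and is covered by $e^{hD}$ unit balls, so its diameter is at most $2e^{hD}$. Discretizing the two endpoints of a segment and the position along it, we obtain deterministic $8^{-k}$-nets $Y_k$ of $Y$ with $\log|Y_k|\le CD(k+1)$.

Fix $k\le k_*$ and $y'\in Y_k$, and split $\RR/\mathbb Z$ into $4^k$ equal arcs. Given $\b U$, the coordinates of $z(y')$ are independent Gaussians of variance $\sigma_b^2>0$. Their densities modulo $1$ are bounded by a constant. By the Chernoff bound, a given arc contains at most $C4^{-k}N$ of them, except with probability $\exp(-C'4^{-k}N)$. Here $C'$ can be made as large as we wish by increasing $C$.

Since $4^{-k}N\ge D(k+1)$, we can take a union bound over arcs, over $y'\in Y_k$ and over $k\le k_*$. With probability at least $1-Ce^{-D}$, we obtain
\[
\#\{a:|z(y')_a-\theta|\le4^{-k}\}\le C4^{-k}N\qquad\text{for all }k\le k_*,\ y'\in Y_k,\ \theta\in\RR .
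\]
If $|y-y'|\le8^{-k}$, at most $4^{-k}N$ coordinates of $z(y)-z(y')$ exceed $4^{-k}$ in absolute value. So $I(y,\theta)$ and $I(y',\theta)$ differ in at most $C4^{-k}N$ elements. For fixed $y'$ the sets $I(y',\theta)$ are nested, so $4^k+1$ of them approximate all the others to within $4^{-k}N$ elements. Thus $\mathcal I$ has a net of size $e^{CD(k+1)}$ at Hamming distance $C4^{-k}N$.

Telescoping through these nets, we can write every $\b 1_I$ with $I\in\mathcal I$ as $\sum_{k=0}^{k_*+1}\chi_k$. Here $\chi_k$ belongs to a family $\mathcal X_k\subset\{0,\pm1\}^N$ whose members have at most $m_k=C4^{-k}N$ nonzero entries, and
\begin{equation}\label{eq:count}
\log|\mathcal X_k|\le CD(k+1)^2 .
\end{equation}
For the last term, $k=k_*+1$, we let $\mathcal X_k$ consist of all such sign vectors. Their number is at most $\exp(C4^{-k}N(k+1))$. So \eqref{eq:count} holds here too, because $4^{-k}N<D(k+1)$.

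\emph{Step 3: summing the widths.} For $k\le k_*+1$ we have $D(k+1)\le8\cdot4^{-k}N$. There are at most $\exp(C4^{-k}N(k+1))$ coordinate projections $\b P$ of rank at most $m_k$. Apply Lemma \ref{lem:haar} to each of them, with the set $S$ and with $t^2$ a large multiple of $4^{-k}N(k+1)$. With probability at least $1-Ce^{-D}$, for all these $k$ and $\b P$,
\[
\rad(\b P\b US)\le C2^{-k}\sqrt{k+1}\,\lambda,\qquad w(\b P\b US)\le C2^{-k}\sqrt{k+1}\,\lambda\sqrt D .
\]
These bounds hold for every support, so it does not matter that $\mathcal X_k$ depends on $\b U$. Changing the signs of coordinates affects neither radius nor width. By \eqref{eq:union} and \eqref{eq:count},
\[
w(T)\le\sum_{k=0}^{k_*+1}w\Big(\bigcup_{\chi\in\mathcal X_k}\chi\odot\b US\Big)\le C\lambda\sqrt D\sum_{k\ge0}2^{-k}(k+1)^{3/2}\le C\lambda\sqrt D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
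Start from the identity and alternate Lemmas \ref{lem:up-linear} and \ref{lem:up-activation}, conditioning each time on the maps already used. With probability at least $1-Ce^{-D}$, we obtain $\rad(S(F_L))\le C\prod_l\sqrt{1+D/r_l}$. The left side equals $\Lip(f;B(0,R))$.
\end{proof}

\end{document}
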